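\documentclass{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\ken}{\kappa^{\mathrm{en}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Sharp Step Size Thresholds for Multi-Step Proximal Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much nonconvexity a multi-step proximal method tolerates, for fixed weights and exact implicit steps, in the worst case over dimensions and starting points. Suppose the method discretizes the gradient flow with time step $h>0$, and the objective is closed, bounded below and $\mu$-convex, with $\mu$ of either sign. Every choice of weights has a threshold $\kappa^*\le 2$. If $-h\mu<\kappa^*$, the steps and subgradients are square summable. If $-h\mu>\kappa^*$, the implicit recursion has a nonconstant periodic solution on a smooth coercive function. We find the thresholds of the backward differentiation formulas of orders one to six exactly. They are $2$, $2$, $\kappa_3\approx1.9792$, $\kappa_4\approx1.6314$, $2/5$ and $-9/5$. The extremal orbits for orders three to six are two helices, a square and a triangle. For orders four to six the counterexamples are true proximal point sequences. For orders one to three they solve the implicit equation without minimizing the proximal subproblem.
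\end{abstract}

\section{Introduction}
We study the problem
\[
\min_{\vx\in\R^n}\;F(\vx),
\]
where $F$ is closed, bounded below and $\mu$-convex, meaning that $F-\frac\mu2\|\cdot\|^2$ is convex. A negative $\mu$ allows $F$ to be nonconvex. Huang and Sun \cite{HS} proposed to take each proximal step from a fixed combination of the last $\tau$ iterates, with weights from the backward differentiation formulas (BDF). The iterates of the exact method satisfy
\begin{equation}\label{eq:main}
\tilde\vx^{(k)}=\sum_{i=1}^\tau\xi_i\vx^{(k-\tau+i)},\qquad
\vg^{(k+1)}:=\frac{\tilde\vx^{(k)}-\vx^{(k+1)}}{\beta}\in\partial F(\vx^{(k+1)}),
\end{equation}
where $\beta>0$. When $\beta\mu>-1$, the inclusion is equivalent to $\vx^{(k+1)}=\prox_{\beta F}(\tilde\vx^{(k)})$. Otherwise it may have other solutions as well, and we allow all of them. We assume throughout that
\[
\sum_{i=1}^\tau\xi_i=1,\qquad \bar\xi:=\sum_{i=1}^\tau(\tau+1-i)\,\xi_i>0 .
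\]
Then \eqref{eq:main} discretizes the flow $\dot\vx\in-\partial F(\vx)$ with time step $h=\beta/\bar\xi$. The relevant dimensionless parameter is
\[
\kappa=-h\mu .
\]

For exact steps and $\mu\le0$, Huang and Sun obtain an $O(1/\sqrt k)$ stationarity rate when $\beta|\mu|\le1-\delta_{\rm HS}$, where $\delta_{\rm HS}=(\tau-1)\sum_{j<\tau}\sum_{i\le j}(\tau-i)\xi_i^2$ \cite[Theorem 5.6]{HS}. For BDF weights of orders three to six, $\delta_{\rm HS}>1$. What remains in those cases is their linear rate under the strong convexity condition $\beta\mu>\sum_i|\xi_i|-1$ \cite[Theorem 5.4]{HS}. We find exactly how far these requirements can be relaxed. Table \ref{tab:main} gives the answer for the BDF weights.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|cc|c|c|c|}
\hline
&&\multicolumn{2}{c|}{Converges below}&\textbf{Threshold}&Cycles above&Extremal\\
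&$\bar\xi$&Huang--Sun&energy method&$\kappa^*$&(orbit $(-1)^k$)&orbit\\\hline
BDF1&$1$&$1$&$2$&$2$&$2$&line\\
BDF2&$2/3$&$4/3$&$2$&$2$&$4$&line\\
BDF3&$6/11$&$-3$&$95/48\approx1.97917$&$\kappa_3\approx1.97920$&$20/3$&helix\\
BDF4&$12/25$&$-13/2$&$\approx1.62828$&$\kappa_4\approx1.63139$&$32/3$&helix\\
BDF5&$60/137$&$-25/2$&$\approx0.371$&$2/5$&$256/15$&square\\
BDF6&$20/49$&$-137/6$&$\approx-2.742$&$-9/5$&$416/15$&triangle\\\hline
\end{tabular}
\caption{\textbf{Bounds on $\kappa=-h\mu$.} The earlier criteria are evaluated here for all six orders. A negative entry is a strong convexity requirement. The numbers $\kappa_3,\kappa_4$ are defined exactly in Section \ref{sec:bdf}.}
\label{tab:main}
\end{table}

\subsection{Related Work}

\paragraph{Gradient stability of BDF methods.}
The classical way to analyze \eqref{eq:main} on weakly convex functions is the energy method, also called quadratic stability. It compares $F$ at consecutive iterates and adds a quadratic form in the recent steps. It was applied to orders up to three by Elliott and Stuart \cite{ES}, and to orders four and five by Bouchriti, Pierre and Alaa \cite{BPA}.

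The closest work to ours is that of Pierre \cite{P3,P45}, who computed the largest time steps this method can certify. In \cite{P3} he also used the orbit $(-1)^k$ as a barrier, and noted that the two bounds agree for BDF1 but leave a gap from order two on. We locate the convergence threshold inside this gap for each order. To our knowledge it was known only for order one. Most of the gap is closed by new counterexamples, but the energy bound also fails to be sharp for orders three to six.

\paragraph{Multipliers and cycles.}
Combining subgradient inequalities at several lags is the multiplier idea of O'Shea, Zames and Falb \cite{ZF}, which was brought to optimization in \cite{LRP}. Single-frequency obstructions to such multipliers are studied in \cite{ZCH}. Their necessity for stability is studied in \cite{SSCK,KS}, and Kharitenko and Scherer \cite{KS} prove it for slope-restricted systems when the dimension is unrestricted. Theorems \ref{th:conv} and \ref{th:cycle} give a version of this principle that covers nonconvex, nonsmooth objectives and produces periodic orbits.

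Regular polygons were used as counterexamples for the heavy-ball method by Goujaud, Taylor and Dieuleveut \cite{GTD}, and we borrow that idea. Rotating orbits also appear in recent work on momentum methods for strongly convex functions \cite{H,PT}. For BDF3 and BDF4 our extremal orbits combine a rotation with a drift.

\subsection{Contributions}
All results concern exact steps and fixed weights, with arbitrary dimension and starting points.
\begin{itemize}
\item For every choice of weights we identify a threshold $\kappa^*$. Below it, steps and subgradients are square summable (Theorem \ref{th:conv}). Above it, \eqref{eq:main} has a nonconstant periodic solution on a smooth function (Theorem \ref{th:cycle}).
\item We show that $\kappa^*\le2$ however long the memory is, and that $\kappa^*<2$ for methods of order at least three (Proposition \ref{prop:barrier}).
\item We compute $\kappa^*$ for the six BDF methods, and show that convergence fails at the threshold itself (Theorem \ref{th:bdf}). This yields necessary and sufficient step size conditions for the BDF proximal point methods (Corollary \ref{cor:prox}).
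\end{itemize}
Section \ref{sec:setting} defines the threshold. Sections \ref{sec:conv} and \ref{sec:cycles} treat its two sides for general weights. Section \ref{sec:bdf} treats the BDF weights, and Section \ref{sec:conclusion} concludes.

\section{Characterization of the threshold}\label{sec:setting}

\subsection{Function classes}
Let $\mF_\mu$ be the class of proper, closed, $\mu$-convex functions $F:\R^n\to\R\cup\{+\infty\}$, for any $n$, with $F^*:=\inf F>-\infty$. For such a function, $\vg\in\partial F(\vx)$ means
\begin{equation}\label{eq:subgrad}
F(\vy)\ge F(\vx)+\langle\vg,\vy-\vx\rangle+\frac\mu2\|\vy-\vx\|^2\qquad\text{for all }\vy.
\end{equation}
A \emph{run} is a sequence $(\vx^{(k)})_{k\ge1-\tau}$ that satisfies \eqref{eq:main} for all $k\ge0$. We write $\vv^{(k)}=\vx^{(k)}-\vx^{(k-1)}$ and $F_k=F(\vx^{(k)})$.

Define the polynomial $D(w)=\sum_{l=0}^{\tau-1}d_lw^l$ by
\[
1-\sum_{i=1}^\tau\xi_iw^{\tau+1-i}=\bar\xi\,(1-w)D(w).
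\]
Then $D(1)=1$ and $d_0=1/\bar\xi$, and the definition of $\vg^{(k)}$ in \eqref{eq:main} becomes
\begin{equation}\label{eq:vel}
\sum_{l=0}^{\tau-1}d_l\vv^{(k-l)}=-h\vg^{(k)}.
\end{equation}
Apply \eqref{eq:subgrad} at $\vx^{(k)}$, $k\ge1$, with $\vy=\vx^{(k-j)}$, where the lag $j$ may have either sign. This gives
\begin{equation}\label{eq:lag}
q_j(k):=2\Big\langle\sum_ld_l\vv^{(k-l)},\,\vx^{(k)}-\vx^{(k-j)}\Big\rangle-\kappa\|\vx^{(k)}-\vx^{(k-j)}\|^2\;\le\;2h\,(F_{k-j}-F_k).
\end{equation}

\subsection{Certificates and obstructions}
The left side of \eqref{eq:lag} is a quadratic form in the steps. With $w=e^{i\theta}$, its symbol is the even trigonometric polynomial
\[
\Phi_j(\theta)=2\Re\big(D(w)\overline{S_j}\big)-\kappa|S_j|^2,\qquad S_j=\frac{1-w^j}{1-w},\qquad j\in\Z .
\]
We will often use two special cases:
\[
\Phi_1=H-\kappa\quad\text{with}\quad H(\theta):=2\Re D(e^{i\theta}),\qquad\qquad\Phi_j(0)=2j-\kappa j^2 .
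\]

\begin{definition}
A \emph{certificate} at level $\kappa$ is a finitely supported family $m_j\ge0$ with $\sum_jm_j\Phi_j>0$ on $[0,\pi]$. An \emph{obstruction} at level $\kappa$ is a nonzero finite positive measure $\nu$ on $[0,\pi]$ with $\int\Phi_j\,d\nu\le0$ for all $j\in\Z$.
\end{definition}

The energy method uses only the lag $j=1$, and works below $\ken:=\min H$. We write $\delta_\theta$ for the unit mass at $\theta$.

\begin{lemma}\label{lem:alt}
There is a number $\kappa^*\in[\ken,2]$, depending only on the weights, such that certificates exist exactly at the levels $\kappa<\kappa^*$, and obstructions exactly at the levels $\kappa\ge\kappa^*$.
\end{lemma}
\begin{proof}
A certificate and an obstruction cannot exist at the same level, as one sees by integrating. If there is no certificate, the convex cone generated by the $\Phi_j$ misses the open cone of strictly positive functions in $C[0,\pi]$. The Hahn--Banach and Riesz theorems then give an obstruction.

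Each $\Phi_j$ is continuous and nonincreasing in $\kappa$, so the levels with a certificate form an open half-line. It contains every $\kappa<\ken$. It does not contain $2$, where $\delta_0$ is an obstruction.
\end{proof}

The method has \emph{order at least three} if $(1-e^{-s})D(e^{-s})=s+O(s^4)$.

\begin{proposition}\label{prop:barrier}
The bound $\kappa^*\le2$ is an equality if and only if $\ken=2$. It is strict for every method of order at least three.
\end{proposition}
\begin{proof}
If $\ken=2$, Lemma \ref{lem:alt} gives $\kappa^*=2$. Conversely, let $\kappa^*=2$ and take a certificate at a level $\kappa\in[3/2,2)$. Evaluating it at $\theta=0$ gives
\[
m_1(2-\kappa)>\sum_{j\ne1}m_j(\kappa j^2-2j)\ge\frac12\sum_{j\ne1}m_jj^2 .
\]
We have $|\Phi_j|\le Cj^2$ with $C$ depending only on $D$. Hence $H-\kappa\ge-2C(2-\kappa)$, and letting $\kappa\to2$ gives $H\ge2$. For a method of order at least three,
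\[
H(\theta)=\theta\cot(\theta/2)+O(\theta^3)=2-\theta^2/6+O(\theta^3),
\]
so $\ken<2$.
\end{proof}

\paragraph{Example: two-step methods.}
Take $\tilde\vx^{(k)}=\vx^{(k)}+b(\vx^{(k)}-\vx^{(k-1)})$ with $0\le b<1$. Then $\bar\xi=1-b$ and $H=2(1-b\cos\theta)/(1-b)\ge2$. So $\kappa^*=2$, which corresponds to $\beta|\mu|=2(1-b)$. The condition of \cite[Theorem 5.6]{HS} is $\beta|\mu|\le1-b^2$. BDF1 and BDF2 are the cases $b=0$ and $b=1/3$.

\section{Convergence below the threshold}\label{sec:conv}
A general certificate leaves boundary terms of unknown sign. We remove them by continuing each finite run inside a ball.

\begin{theorem}\label{th:conv}
Let $\kappa<\kappa^*$ and $F\in\mF_\mu$. Then every run satisfies $\sum_k\|\vv^{(k)}\|^2<\infty$ and $\sum_k\|\vg^{(k)}\|^2<\infty$. If $\mu>0$, it converges $R$-linearly to the minimizer. If $\beta\mu>-2$, which is automatic when $\bar\xi\le1$, then
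\begin{equation}\label{eq:rate}
\min_{1\le s\le k}\|\vg^{(s)}\|^2\le\frac Ck\left(\frac{F(\vx^{(0)})-F^*}{h}+\frac1{h^2}\sum_{l=2-\tau}^{0}\|\vv^{(l)}\|^2\right),
\end{equation}
where $C$ depends only on the weights and on $\kappa$.
\end{theorem}
\begin{proof}
Below, $C$ denotes constants that depend only on the weights and on $\kappa$. Take a certificate with $\sum_jm_j\Phi_j\ge1$, supported in $|j|\le p$, where $p\ge\tau$. For $t\ge0$ put
\[
E(t)=\sum_{l=t+2-\tau}^{t+2p}\|\vv^{(l)}\|^2 .
\]

\emph{Step 1: a finite sum.} For a finitely supported two-sided sequence of steps, Parseval's identity gives
\[
\sum_{k\in\Z}\sum_jm_jq_j(k)=\frac1{2\pi}\int_0^{2\pi}\sum_jm_j\Phi_j(\theta)\,\Big\|\sum_k\vv^{(k)}e^{ik\theta}\Big\|^2d\theta\ge\sum_k\|\vv^{(k)}\|^2 .
\]
Apply this to $\vv^{(1)},\dots,\vv^{(N)}$, padded with zeros, where $N>2p$. The forms with $p<k\le N-p$ are those of the run. At most $4p$ other values of $k$ contribute, and they involve only the first and last $2p$ steps. By \eqref{eq:lag},
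\[
\sum_{k=1}^N\|\vv^{(k)}\|^2\le2h\sum_jm_j\sum_{k=p+1}^{N-p}(F_{k-j}-F_k)+C\big(E(0)+E(N-2p)\big).
\]
The lags $j=\pm1$ in \eqref{eq:lag} show that $h|F_i-F_{t+1}|\le CE(t)$ for $t+1\le i\le t+2p$. After telescoping, the first term on the right therefore equals
\[
2h\Big(\sum_jjm_j\Big)(F_1-F_{N-2p+1}),
\]
up to an error of the same form as the second term.

If $\kappa\ge0$, evaluating the certificate at $\theta=0$ gives $\sum_jjm_j>0$, and we use $F_{N-2p+1}\ge F^*$. If $\kappa<0$, strong convexity and \eqref{eq:vel} give
\begin{equation}\label{eq:PL}
0\le h(F_{t+1}-F^*)\le\frac{\|h\vg^{(t+1)}\|^2}{2|\kappa|}\le CE(t).
\end{equation}
In both cases,
\begin{equation}\label{eq:finite}
\sum_{k=1}^N\|\vv^{(k)}\|^2\le C\big(h(F_1-F^*)+E(0)+E(N-2p)\big).
\end{equation}

\emph{Step 2: removing the last term.} Suppose first that the run is bounded. Then $E$ is bounded, so the steps are square summable by \eqref{eq:finite}. Hence $E(t)\to0$, and
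\begin{equation}\label{eq:infinite}
\sum_{k\ge1}\|\vv^{(k)}\|^2\le C\big(h(F_1-F^*)+E(0)\big).
\end{equation}
For an arbitrary run, fix $N\ge2p$ and a closed ball $B$ containing $\vx^{(1)},\dots,\vx^{(N)}$. Let $F_B$ equal $F$ on $B$ and $+\infty$ elsewhere. Then $F_B\in\mF_\mu$, its infimum is at least $F^*$, and the first $N$ steps satisfy \eqref{eq:main} for $F_B$.

Continue the sequence by minimizing $F_B+\frac1{2\beta}\|\cdot-\tilde\vx^{(k)}\|^2$. Minimizers exist by compactness, and they satisfy \eqref{eq:main} by the optimality condition. The new run is bounded, so \eqref{eq:infinite} bounds its first $N$ steps. Since $N$ is arbitrary, \eqref{eq:infinite} holds for the original run. By \eqref{eq:vel}, the same bound holds for $h^2\sum_k\|\vg^{(k)}\|^2$.

\emph{Step 3: rates.} If $\beta\mu>-2$, then $2d_0-\kappa>0$. The lag $j=1$ in \eqref{eq:lag} and Young's inequality give
\[
h(F_k-F^*)+\|\vv^{(k)}\|^2\le C\Big(h(F_{k-1}-F^*)+\sum_{l=1}^{\tau-1}\|\vv^{(k-l)}\|^2\Big).
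\]
Using this for $k=1,\dots,2p$ bounds the right side of \eqref{eq:infinite} by the initial data. This proves \eqref{eq:rate}.

If $\mu>0$, put $r_t=\sum_{k>t}\|\vv^{(k)}\|^2$. Apply \eqref{eq:infinite} from time $t$ and use \eqref{eq:PL}. We get
\[
r_{t+2p}\le r_t\le CE(t)=C(r_{t+1-\tau}-r_{t+2p}).
\]
So $r_t$ decays geometrically, and so does $\|\vx^{(k)}-\vx^*\|\le\|\vg^{(k)}\|/\mu$.
\end{proof}

When $\beta\mu>-1$, the proximal map is $(1+\beta\mu)^{-1}$-Lipschitz. The stationarity measure of \cite{HS} then satisfies $\|\prox_{\beta F}(\vx^{(k)})-\vx^{(k)}\|/\beta\le\|\vg^{(k)}\|/(1+\beta\mu)$, so \eqref{eq:rate} controls it too.

\section{Periodic orbits above the threshold}\label{sec:cycles}
We first realize obstructions that are carried by roots of unity, and then reduce the general case to that one.

\begin{lemma}\label{lem:realize}
Let $\nu=\sum_{a=1}^r\nu_a\delta_{\theta_a}$, where $\nu_a>0$ and each $\theta_a\in(0,2\pi)$ is a multiple of $2\pi/N$. Suppose that
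\begin{equation}\label{eq:strict}
\int\Phi_j\,d\nu<0\qquad\text{for }0<|j|\le N/2 .
\end{equation}
Then some coercive $C^\infty$ function $F\in\mF_\mu$ on $\R^{2r}$, with Lipschitz gradient, has a nonconstant run of period $N$. Along this run, $h^2\|\vg^{(k)}\|^2=\int|D|^2d\nu$.
\end{lemma}
\begin{proof}
In $\mathbb C^r=\R^{2r}$ put
\begin{equation}\label{eq:orbit}
\vx^{(k)}=\left(\frac{\sqrt{\nu_a}\,e^{-ik\theta_a}}{1-e^{i\theta_a}}\right)_{a=1}^r,\qquad
\ell_k(\vy)=\langle\vg^{(k)},\vy-\vx^{(k)}\rangle+\frac\mu2\|\vy-\vx^{(k)}\|^2,
\end{equation}
with $\vg^{(k)}$ defined by \eqref{eq:vel}. In coordinate $a$, the step is $\sqrt{\nu_a}e^{-ik\theta_a}$, and a delay by one multiplies by $e^{i\theta_a}$. This gives the formula for $\|\vg^{(k)}\|$, and also
\begin{equation}\label{eq:ell}
2h\,\ell_k(\vx^{(k-j)})=q_j(k)=\int\Phi_j\,d\nu .
\end{equation}
By \eqref{eq:strict} and periodicity, at the point $\vx^{(k)}$ we have $\ell_k=0$, while the other $N-1$ quadratics are negative.

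For large $A$, consider
\[
\max\{\ell_0,\dots,\ell_{N-1},\;(|\mu|+1)\|\cdot\|^2-A\}.
\]
This function is $\mu$-convex. It equals $\ell_k$ near $\vx^{(k)}$, and it equals the last quadratic outside a compact set. Convolve it with a smooth, even probability density of small support. This preserves $\mu$-convexity and changes a quadratic only by a constant. The resulting $F$ has the stated properties, and $\nabla F(\vx^{(k)})=\vg^{(k)}$.
\end{proof}

\begin{theorem}\label{th:cycle}
If $\kappa>\kappa^*$, then some coercive $C^\infty$ function in $\mF_\mu$, with Lipschitz gradient, has a nonconstant periodic run. If $D$ has no zero on the unit circle, no point of this run is stationary.
\end{theorem}
\begin{proof}
It suffices to construct a measure as in Lemma \ref{lem:realize}. Let $\nu$ be an obstruction at level $\kappa^*$, and put $\gamma_\nu(j)=\int|S_j|^2d\nu$, an even function of $j$. At level $\kappa$,
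\begin{equation}\label{eq:slack}
\int\Phi_j\,d\nu\le-(\kappa-\kappa^*)\,\gamma_\nu(j).
\end{equation}

\emph{Case 1: $\gamma_\nu(N)=0$ for some $N\ge1$.} Take the least such $N$. Then $\nu$ is carried by nonzero multiples of $2\pi/N$, and \eqref{eq:slack} gives \eqref{eq:strict}.

In the two remaining cases we may assume $\int\Phi_j\,d\nu<0$ for all $j\ne0$.

\emph{Case 2: $\kappa>0$.} Only finitely many of the numbers $\Phi_j(0)=2j-\kappa j^2$ are positive. So for small $\eta>0$, the measure $\nu+\eta\delta_0$ still satisfies all the strict inequalities. Let $\nu_N$ be its image under the map
\[
\theta\mapsto\frac{2\pi}N\Big(\Big\lfloor\frac{N\theta}{2\pi}\Big\rfloor+1\Big),\qquad N\ge3 .
\]
The atom at $2\pi/N$ gives $\gamma_{\nu_N}(j)\ge4\eta j^2/\pi^2$ for $|j|\le N/2$. By Cauchy--Schwarz,
\[
\int\Phi_j\,d\nu_N\le C\sqrt{\gamma_{\nu_N}(j)}-\kappa\,\gamma_{\nu_N}(j),
\]
with $C$ independent of $N$ and $j$. So \eqref{eq:strict} holds for $j_0<|j|\le N/2$, with $j_0$ independent of $N$. For $0<|j|\le j_0$, it holds by continuity once $N$ is large.

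\emph{Case 3: $\kappa\le0$.} Now $\kappa^*<0$. The obstruction inequality and Cauchy--Schwarz give $|\kappa^*|\gamma_\nu(j)\le C\sqrt{\gamma_\nu(j)}$, so $\gamma_\nu$ is bounded. In particular $\nu$ has no atom at $0$. Put $d\sigma=|1-w|^{-2}d\nu$. Since $\gamma_\nu(j)=2\int(1-\cos j\theta)\,d\sigma$, averaging over $j$ and Fatou's lemma show that $\sigma$ is finite.

Write $(1-w)D(w)=\sum_{l=0}^\tau a_lw^l$, and define
\[
\rho(j)=\int\cos j\theta\,d\sigma,\qquad Y(j)=\kappa\rho(j)-\sum_{l=0}^\tau a_l\rho(j-l).
\]
From $|1-w|^2\Phi_j=2\Re\big[((1-w)D(w)-\kappa)(1-w^{-j})\big]$ we obtain
\begin{equation}\label{eq:Y}
\int\Phi_j\,|1-w|^2d\sigma=2\big(Y(j)-Y(0)\big).
\end{equation}
Thus \eqref{eq:slack} reads $Y(0)-Y(j)\ge(\kappa-\kappa^*)(\rho(0)-\rho(j))$, and the right side is positive for $j\ne0$. The averages of $\rho$ and $Y$ over $j$ tend to zero, so $Y(0)>0$.

Let $\rho_M(j)=(1-|j|/M)_+\,\rho(j)$, and define $Y_M$ from $\rho_M$ as above. For a constant $C_1$ independent of $j$ and $M$,
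\[
|Y_M(j)-(1-|j|/M)_+Y(j)|\le C_1/M .
\]
Fix $j_0>2C_1/Y(0)$. For $M\ge j_0$ and $|j|\ge j_0$,
\[
Y_M(j)\le(1-j_0/M)Y(0)+C_1/M<Y(0)-C_1/M\le Y_M(0).
\]
For $0<|j|<j_0$, we have $Y_M(j)<Y_M(0)$ once $M$ is large. Fix such an $M$.

The function $f(\theta)=\sum_j\rho_M(j)e^{ij\theta}$ is a Fej\'er mean of a positive measure, so it is nonnegative. Let $N=2(M+\tau)$ and
\[
\sigma'=\frac1N\sum_{a=0}^{N-1}f(2\pi a/N)\,\delta_{2\pi a/N}.
\]
The cosine moments of $\sigma'$ equal $\rho_M(j)$ for $|j|\le N/2+\tau$. By \eqref{eq:Y} applied to $\sigma'$, the measure $|1-w|^2\sigma'$ satisfies \eqref{eq:strict}, and it has no atom at $0$.
\end{proof}

\section{Exact thresholds for the BDF weights}\label{sec:bdf}
The BDF method of order $\tau$ has
\[
D(w)=\sum_{l=1}^\tau\frac{(1-w)^{l-1}}{l}.
\]
For each order we will exhibit a level $\kappa$ with two properties:
\begin{itemize}
\item[(O)] there is an obstruction at level $\kappa$;
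\item[(C)] $\sum_jm_j\Phi_j\ge0$ at level $\kappa$, for a finitely supported family $m_j\ge0$ with $m_1>0$.
\end{itemize}
Property (C) gives a certificate at every lower level. By Lemma \ref{lem:alt}, the two together imply $\kappa^*=\kappa$.

\subsection{Polygons and helices}
Put $c=\cos\theta$ and $s_j=\sin(j\theta/2)/\sin(\theta/2)$, so that $S_j=e^{i(j-1)\theta/2}s_j$. Define
\[
R_j=\Re S_j,\qquad W_j=|S_j|^2-R_j=\cos(\theta/2)\,s_js_{j-1},\qquad G=\kappa-2\tan(\theta/2)\Im D(e^{i\theta}).
\]
All three extend to polynomials in $c$. Since $\Im S_j=\tan(\theta/2)W_j$,
\begin{equation}\label{eq:decomp}
\Phi_j=R_j\Phi_1-W_jG\qquad(j\in\Z).
\end{equation}

\begin{lemma}[Polygons]\label{lem:polygon}
Let $\theta=2\pi/K$ with an integer $K\ge3$, and let $\kappa=H(\theta)$. If $G(\theta)\ge0$, then $\delta_\theta$ is an obstruction at level $\kappa$.
\end{lemma}
\begin{proof}
We have $\Phi_1(\theta)=0$. Also $W_j(\theta)\ge0$ for every $j$, because $\sin(j\pi/K)$ and $\sin((j-1)\pi/K)$ never have opposite signs. Now use \eqref{eq:decomp}.
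\end{proof}

For $1\le\kappa<2$ and an integer $J\ge3$, we combine the lags $1$ and $J$ so that the result vanishes at $\theta=0$:
\begin{equation}\label{eq:Xi}
\Xi_\kappa:=(\kappa J^2-2J)\,\Phi_1+(2-\kappa)\,\Phi_J=T_J\Phi_1-(2-\kappa)W_JG .
\end{equation}
Here $T_j:=\kappa j(j-1)-(2-\kappa)(j-R_j)$. For $j\ge1$ we have $0\le j-R_j\le2(j-1)$, and therefore
\begin{equation}\label{eq:T}
\kappa(j-1)(j-2)\le T_j\le\kappa j(j-1).
\end{equation}
Let $I_J=[2\pi/J,\,2\pi/(J-1)]$. The function $W_J$ is negative inside $I_J$ and zero at its endpoints.

\begin{lemma}[Helices]\label{lem:helix}
Let $1\le\kappa<2$. Suppose $\theta$ is interior to $I_J$, with $G(\theta)>0$ and $\Xi_\kappa(\theta)=0$. Then $\lambda=-\Phi_1(\theta)/(2-\kappa)$ is positive, and $\delta_\theta+\lambda\delta_0$ is an obstruction at level $\kappa$.
\end{lemma}
\begin{proof}
We evaluate $R_j,W_j,T_j,G$ at $\theta$. By \eqref{eq:Xi}, $\lambda T_J=-W_JG>0$, so $\lambda>0$. By \eqref{eq:decomp},
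\[
\Phi_j(\theta)+\lambda\Phi_j(0)=-W_jG-\lambda T_j .
\]
We must show that this is nonpositive for all $j$. Since $W_{1-j}=W_j$ and $R_{1-j}=1-R_j$, we have $T_{1-j}\ge T_j$ for $j\ge1$, and it suffices to treat $j\ge1$. If $W_j\ge0$, the claim follows from \eqref{eq:T}.

Suppose $W_j<0$, and put $P=2\pi/\theta\in(J-1,J)$. Then $j-1<aP<j$ for some integer $a\ge1$. If $a=1$, then $j=J$ and equality holds. Let $a\ge2$. We have
\[
-W_j=\frac{\cos(\theta/2)}{\sin^2(\theta/2)}\;\psi\big(\operatorname{dist}(aP,\Z)\big),\qquad
\psi(t)=\sin\frac{\pi t}P\,\sin\frac{\pi(1-t)}P .
\]
The function $\psi$ is increasing and concave on $[0,1/2]$, and $\psi(0)=0$. Since $\operatorname{dist}(aP,\Z)\le a\operatorname{dist}(P,\Z)$, it follows that $-W_j\le-aW_J$.

Moreover $j-1\ge a(J-1)$ and $j-2\ge2J-3\ge J$, so \eqref{eq:T} gives $T_j\ge aT_J$. Hence $-W_jG\le a\lambda T_J\le\lambda T_j$.
\end{proof}

\subsection{The six thresholds}
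\begin{definition}
Take $J=13$ for BDF3 and $J=6$ for BDF4. In these two cases, $\kappa_\tau$ is the least $\kappa\in[1,2)$ for which $\Xi_\kappa$ has a zero in $I_J$. For the other orders, set $\kappa_1=\kappa_2=2$, $\kappa_5=2/5$ and $\kappa_6=-9/5$.
\end{definition}
The proof below shows that $\kappa_3$ and $\kappa_4$ exist. Numerically, $\kappa_3\approx1.97920$ and $\kappa_4\approx1.63139$; these decimals are not used in the proof.

\begin{theorem}\label{th:bdf}
Consider the BDF weights of order $\tau\le6$.
\begin{enumerate}
\item[(a)] The threshold is $\kappa^*=\kappa_\tau$. For $\tau\ge3$ it is strictly larger than $\ken$.
\item[(b)] We have $\vg^{(k)}\to0$ for every run on every $F\in\mF_\mu$ if and only if $\kappa<\kappa_\tau$.
\item[(c)] If $\kappa>\kappa_\tau$, some coercive $C^\infty$ function in $\mF_\mu$ has a periodic run without stationary points. One can take dimension $4$ for $\tau=3,4$, and dimension $2$ otherwise.
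\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (a). Orders one and two were treated in Section \ref{sec:setting}.

\medskip\noindent\emph{Order five.} Here $60D=137-163w+137w^2-63w^3+12w^4$. At $\kappa=2/5$, expansion in $c$ gives
\begin{align*}
\Phi_1&=\tfrac1{15}\,c\,(13+89c-126c^2+48c^3),\\
\Phi_4&=\tfrac4{15}\,c\,(1+c)(-28+19c+12c^2),\\
112\,\Phi_1+13\,\Phi_4&=\tfrac{100}3\,c^2\,(19-25c+12c^2).
\end{align*}
The last quadratic has negative discriminant, which proves (C). At $\theta=\pi/2$ we have $\Phi_1=0$ and $G=56/15$, so Lemma \ref{lem:polygon} proves (O). Since $\Phi_1$ changes sign there, $\ken<2/5$.

\medskip\noindent\emph{Order six.} Here $60D=147-213w+237w^2-163w^3+62w^4-10w^5$. At $\kappa=-9/5$,
\begin{align*}
\Phi_1&=\tfrac1{15}(2c+1)(13+87c-185c^2+144c^3-40c^4),\\
\Phi_4&=\tfrac4{15}\,c\,(1+c)(2c+1)(-8+41c-10c^2),\\
124\,\Phi_1+389\,\Phi_4&=\tfrac4{15}(2c+1)^2(403-1221c+9544c^2-2565c^3).
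\end{align*}
On $[-1,1]$ the last cubic is at least $403-1221c+6979c^2$, which has negative discriminant. This proves (C). At $\theta=2\pi/3$ we have $\Phi_1=0$ and $G=171/10$, so Lemma \ref{lem:polygon} proves (O). Again $\Phi_1$ changes sign, so $\ken<-9/5$.

\medskip\noindent\emph{Orders three and four: formulas.} For BDF3, $6D=11-7w+2w^2$. With $u=1-c$,
\[
H=2-\tfrac13u(1-4u)=\tfrac{95}{48}+\tfrac43\big(u-\tfrac18\big)^2,\qquad G=\kappa+u+\tfrac43u^2 .
\]
For BDF4, $12D=25-23w+13w^2-3w^3$. With $z=6(2-\kappa)$,
\begin{gather*}
H=2-\tfrac13c(1-c)(7-6c),\qquad G=\kappa+\tfrac13(1-c)(10-13c+6c^2),\\
\Phi_6=\tfrac13(1+c)(4c^2-1)\big(16-48c+2c^2+z(4c^2-1)\big).
\end{gather*}
Consequently $18\,\Xi_\kappa=(1-c)Z(c)$ for BDF4, where
\begin{multline}\label{eq:Z}
Z(c)=(164z-17z^2)+(448z-16z^2-2520)\,c+(2160+90z-24z^2)\,c^2\\
+(176z-32z^2)\,c^3-(8z+16z^2)\,c^4 .
\end{multline}
In both cases $G>0$ for $\kappa\ge1$, and $H$ has a unique minimizer on $[0,\pi]$, which is interior to $I_J$. It is given by $c=7/8$ for BDF3, where $\ken=95/48$. It is given by $c=(13-\sqrt{43})/18$ for BDF4, where $\ken>1.628$.

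\medskip\noindent\emph{Orders three and four: property (O).} Let $1\le\kappa\le\ken$. On $I_J$, both $T_J\Phi_1$ and $-(2-\kappa)W_JG$ are nonnegative. The first is positive at the endpoints, and the second is positive in the interior. So $\Xi_\kappa>0$ on $I_J$.

Next we find a level $\bar\kappa$ at which $\Xi_{\bar\kappa}$ is negative somewhere in $I_J$.
\begin{itemize}
\item For BDF3 take $\bar\kappa=1.97925$ and $c=7/8$. By \eqref{eq:T}, $T_{13}\ge260$, so $T_{13}\Phi_1<-0.02$. Also $G<2.2$, $2-\bar\kappa<1/48$, and
\[
-W_{13}=\cos\frac\theta2\cdot\frac{\cos(25\theta/2)-\cos(\theta/2)}{2\sin^2(\theta/2)}\le\frac{\cos(\theta/2)}{2(1+\cos(\theta/2))}\le\frac14 .
\]
Hence $\Xi_{\bar\kappa}<-0.02+0.012<0$.
\item For BDF4 take $\bar\kappa=49/30$, so that $z=2.2$, and take $c=1/3$. Then $81Z(1/3)=26710z-2137z^2-48600<0$.
\end{itemize}
By continuity and compactness, $\kappa_\tau$ exists, $\ken<\kappa_\tau<\bar\kappa$, and $\Xi_{\kappa_\tau}\ge0$ on $I_J$.

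At both endpoints of $I_J$ we have $H>1.97927$ for BDF3 and $H>1.6337$ for BDF4. These values exceed $\bar\kappa$, so $\Xi_{\kappa_\tau}=T_J\Phi_1>0$ at the endpoints. The zero of $\Xi_{\kappa_\tau}$ is therefore interior, and Lemma \ref{lem:helix} proves (O). For (C), it remains to show $\Xi_{\kappa_\tau}\ge0$ outside $I_J$.

\medskip\noindent\emph{Order four: property (C).} At $\kappa=\kappa_4$ we have $2.2<z<2.24$. The coefficients of $c,c^2,c^3,c^4$ in \eqref{eq:Z} then lie in
\[
[-1616,-1596],\qquad[2241,2243],\qquad[231,234],\qquad[-99,-94],
\]
respectively. Hence $Z''\ge4482-1404-1188>0$ on $[-1,1]$, and $Z'(1/3)<0<Z'(1/2)$. So $Z$ attains its minimum over $[-1,1]$ in $(1/3,1/2)$. These values of $c$ correspond to angles in $I_6$, where $Z\ge0$.

\medskip\noindent\emph{Order three: property (C).} Let $\kappa=\kappa_3$ and $\varepsilon=2-\kappa$. Put $\theta_K=2\pi/K$, $u_K=1-\cos\theta_K$ and $u'=\frac14-u_{12}$. Then
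\[
u_{13}=0.1145\ldots<u'=0.1160\ldots<u_{12}=0.1339\ldots
\]
Since $\ken<\kappa<H(\theta_{12})$, we have $\frac43u'u_{12}<\varepsilon<\frac1{48}$. Recall that $\Phi_1=\varepsilon-\frac13u(1-4u)$. We must show $T_{13}\Phi_1\ge\varepsilon W_{13}G$ for $u\le u_{13}$ and for $u\ge u_{12}$.

Let $0\le u\le u_{13}$, and put $\Pi=(1-u/u_{13})(1-u/u_{12})\ge0$. The lower bound on $\varepsilon$ gives
\[
\Phi_1/\varepsilon\ge(1-u/u')(1-u/u_{12})\ge\Pi .
\]
The polynomial $W_{13}$ has degree $12$ in $u$ and equals $156$ at $u=0$. Its zeros correspond to the angles $l\theta_{12}$ and $l\theta_{13}$, $l=1,\dots,6$. All of them are at least $u_{13}$, and one is $u=1$. Thus $0\le W_{13}\le156\,\Pi\,(1-u)$.

Next, $13-R_{13}=\sum_{l=0}^{12}(1-\cos l\theta)\le u\sum_{l=0}^{12}l^2=650u$. Therefore
\[
\frac{T_{13}}{156}\ge\kappa-\frac u{10}\ge(1-u)(\kappa+1.2u)\ge(1-u)G .
\]
Combining these estimates gives the claim.

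Now let $u\ge u_{12}$, so that $\theta\in[\pi/6,\pi]$. For $K=12,13$,
\[
\Big|\sin\frac{K\theta}2\Big|\le K\sin\frac{\theta-\theta_K}2=\frac{K(u-u_K)}{2\sin((\theta+\theta_K)/2)}\le\frac{K(u-u_K)}{0.92},
\]
where we used $\sin\theta_{13}>0.46$. Since $\sin^2(\theta/2)=u/2$, we get $u|W_{13}|\le370(u-u_{12})(u-u_{13})$. Also $G/u\le2/u_{12}+11/3<19$. Hence
\[
\varepsilon|W_{13}|G\le147\,(u-u_{12})(u-u_{13}).
\]
On the other side, $T_{13}\ge260$ and
\[
\Phi_1\ge\tfrac43(u-u_{12})(u-u')\ge\tfrac23(u-u_{12})(u-u_{13}).
\]
As $260\cdot\frac23>147$, the claim follows. This completes (a).

\medskip\noindent\emph{Parts (b) and (c).} For $\tau\le5$ there is a certificate at level $0$. It reads $2\Re\big(D\sum_jm_j\overline{S_j}\big)>0$, so $D$ has no zero on the unit circle. For $\tau=6$ we use only $\theta=2\pi/3$, where $H\ne0$ and hence $D\ne0$. So all the orbits below have subgradients of constant nonzero norm.

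Let $\kappa>\kappa_\tau$, and apply the proof of Theorem \ref{th:cycle} to the obstructions found above. For $\tau=5,6$ we are in Case 1 with one atom. For $\tau=1,2$ we are in Case 2 with the single atom $0$. For $\tau=3,4$ we are in Case 2 with two atoms, one of them at $0$. The number of atoms does not increase, so Lemma \ref{lem:realize} gives (c).

Let $\kappa=\kappa_\tau$. Use the orbit \eqref{eq:orbit} of the obstruction itself, representing an atom $\lambda\delta_0$ by a real coordinate $\sqrt\lambda\,k$. Identity \eqref{eq:ell} still holds, so $\ell_k(\vx^{(l)})\le0$ for all $k,l$.

For $\tau=6$ take $F=\max_k\ell_k$. For $\tau\le5$ take $F=\max\{-1,\sup_k\ell_k\}$, which is finite and $\mu$-convex because $\mu<0$. In both cases $F\in\mF_\mu$, $F(\vx^{(k)})=0$ and $\vg^{(k)}\in\partial F(\vx^{(k)})$. So convergence also fails at the threshold. Together with (c) and Theorem \ref{th:conv}, this proves (b).
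\end{proof}

\subsection{Exact proximal point steps}
We now require each iterate to be a global minimizer of the proximal subproblem, as in \cite{HS}.

\begin{corollary}\label{cor:prox}
Use the BDF weights of order $\tau$, and let $\vx^{(k+1)}$ minimize $F+\frac1{2\beta}\|\cdot-\tilde\vx^{(k)}\|^2$ for every $k\ge0$.
\begin{enumerate}
\item[(a)] For $\tau\le3$, the bound \eqref{eq:rate} holds with an absolute constant, for every $\beta>0$ and every proper $F$ that is bounded below.
\item[(b)] For $\tau=4,5,6$, we have $\vg^{(k)}\to0$ for all such sequences and all $F\in\mF_\mu$ if and only if, respectively,
\[
\beta\mu>-\tfrac{12}{25}\kappa_4\approx-0.7831,\qquad\beta\mu>-\tfrac{24}{137},\qquad\beta\mu>\tfrac{36}{49}.
\]
Under these conditions \eqref{eq:rate} holds, and the convergence is $R$-linear if $\mu>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Global minimality is inequality \eqref{eq:subgrad} at $(\vx^{(k)},\vg^{(k)})$ with $\mu=-1/\beta$. Replace $F$ by the supremum of these quadratic minorants and the constant $F^*$. The new function lies in $\mF_{-1/\beta}$, is at most $F$, and has the same sequence as a run. Its parameter is $\kappa=1/\bar\xi$, which equals $1$, $3/2$ or $11/6$. In each case $\kappa<\kappa_\tau$, so Theorem \ref{th:conv} applies.

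(b) The conditions say $\kappa<\kappa_\tau$, so they are sufficient. At the threshold we have $\beta\mu>-1$, so the counterexample of Theorem \ref{th:bdf} consists of proximal points. Its objective also belongs to $\mF_{\mu'}$ for every $\mu'<\mu$.
\end{proof}

Part (a) needs only the energy bound, and is included to complete the picture. Part (b) needs both the longer lags and the new orbits.

\paragraph{Discussion.}
An exact proximal step is $\gamma$-contractive in the sense of \cite{HS} for every $\gamma\ge0$. So the conditions in Corollary \ref{cor:prox}(b) are also necessary for any guarantee that covers all $\gamma$-contractive steps. We do not claim that they are sufficient when $\gamma>0$.

The counterexamples choose all $\tau$ starting points, as the theorems of \cite{HS} allow. We also do not control the Lipschitz constants of their gradients. A prescribed starting procedure, a smoothness bound, or a restriction to very low dimension may therefore permit a wider range of step sizes.

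\section{Conclusion}\label{sec:conclusion}
For fixed weights and exact implicit steps, a single number separates convergence on all $\mu$-convex objectives bounded below from the existence of periodic orbits. No choice of weights raises it above the value $2$ of the single-step method. For the BDF weights it is determined by subgradient inequalities at no more than two lags. The corresponding thresholds for inexact steps and for objectives with a given smoothness constant remain to be found.

\begin{thebibliography}{99}
\small
\bibitem{BPA} A.~Bouchriti, M.~Pierre and N.~E.~Alaa. Gradient stability of high-order BDF methods and some applications. \emph{J. Difference Equ. Appl.}, 26, 2020.

\bibitem{ES} C.~M.~Elliott and A.~M.~Stuart. The global dynamics of discrete semilinear parabolic equations. \emph{SIAM J. Numer. Anal.}, 30, 1993.

\bibitem{GTD} B.~Goujaud, A.~Taylor and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

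\bibitem{H} M.~Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.

\bibitem{HS} Y.~Huang and Y.~Sun. Proximal flow inspired multi-step methods. arXiv:2501.08146, 2025.

\bibitem{KS} A.~Kharitenko and C.~W.~Scherer. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. \emph{IEEE Trans. Automat. Control}, 2024.

\bibitem{LRP} L.~Lessard, B.~Recht and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.

\bibitem{PT} D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.

\bibitem{P3} M.~Pierre. Maximum time step for the BDF3 scheme applied to gradient flows. \emph{Calcolo}, 58, 2021. arXiv:2002.03925.

\bibitem{P45} M.~Pierre. Maximum time step for high order BDF methods applied to gradient flows. \emph{Calcolo}, 59, 2022.

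\bibitem{SSCK} L.~Su, P.~Seiler, J.~Carrasco and S.~Z.~Khong. On the necessity and sufficiency of discrete-time O'Shea--Zames--Falb multipliers. \emph{Automatica}, 150, 2023.

\bibitem{ZF} G.~Zames and P.~L.~Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6, 1968.

\bibitem{ZCH} J.~Zhang, J.~Carrasco and W.~P.~Heath. Duality bounds for discrete-time Zames--Falb multipliers. \emph{IEEE Trans. Automat. Control}, 67, 2022.
\end{thebibliography}

\end{document}
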